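\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{titlesec}
\titleformat*{\section}{\bfseries}
\titleformat*{\subsection}{\bfseries}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\Large Information matrix approximations for the logistic random\\ intercept model via replication of units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When binary responses in the same block are strongly dependent, the Fisher information of the logistic random intercept model is costly to compute by quadrature. Waite and Woods obtained an alternative from three theorems, which describe the likelihood, its derivatives and the information as the block variance increases. We give a short, self-contained proof of all three. It rests on two observations: (i) up to sign, each derivative of the likelihood is itself a likelihood, for a block in which one unit has been replicated with the opposite response; (ii) the probability of a discordant pair of responses has an exponential bound from which the random effect cancels. One Taylor expansion then serves for both the likelihood and its derivatives, and the original tail estimates are not needed. No assumption is added, and the exponential bounds are slightly sharpened.
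\end{abstract}

\noindent Key words: Binary response; Blocked experiment; Generalized linear mixed model; Logistic-normal integral; Outcome-enumeration.

\section{Introduction}

Experiments with a binary response are often run in blocks, and are then naturally analysed using a logistic model with a random intercept \citep{bres-clay}. Choosing a design for this model requires many evaluations of the information matrix, each involving integrals with no closed form. One remedy is to work with the first two marginal moments of the response \citep[for example,][]{woods-vdv}. However, \citet{waite-woods} found that designs chosen in this way can be inefficient when the block variance, $\sigma^2$, is large, and they developed a direct approximation for $\sigma^2\to\infty$. Their main results, Theorems 1--3 of that paper, expand the likelihood and its derivatives while allowing linear predictors to be nearly tied, and identify the outcomes that carry the information.

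The only proof known to us is the original, in Appendix~2 of the arXiv version. Its main lemma removes distant units from two types of integral, by splitting the range of integration, expanding a product binomially and bounding exponential moments. The argument is then adapted to bound the negligible derivatives. The likelihood and the derivatives are expanded separately, each in two stages, and a further comparison of integrals bounds their ratio.

In this paper we treat a derivative as the probability of an outcome in a block with one more unit. The two expansions become a single statement, and the bound on the ratio becomes the fact that an extra requirement cannot make an event more likely. All of the exponential estimates follow from a one-line inequality for a pair of units.

The ingredients have precedents. The cancellation of a block effect from a discordant pair underlies the conditional analyses of \citet{cox} and \citet{rasch}. Our identity for the derivative is a reading of the familiar formula for the score as a posterior mean residual \citep[see][]{bock-aitkin}. For equal predictors and equal responses, it gives the recurrence for logit-normal moments of \citet{holmes-schofield}; see also \citet[eq.~3]{holmes} and, for related integrals, \citet{pirjol}. From \citet{waite-woods} we retain the asymptotic framework, the centring of integrals at a linear predictor, and the step function approximation behind Theorem~\ref{thm:lik}(i). Our contribution is the reduction of their theorems to the two observations above. The proofs use no result from any of these works.

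\section{Preliminaries}
\subsection{The logistic random intercept model}

Blocks are independent, so it is enough to study one, with units $\cS=\{1,\ldots,m\}$. Unit $l$ has treatment $x_l$ and linear predictor $\eta_l=f^\T(x_l)\beta$, where $f$ is a known vector of regressors. Given the block effect $u\sim N(0,\sigma^2)$, the responses are independent, and the $l$th is one with probability $h(\eta_l+u)$, where $h(t)=1/(1+e^{-t})$. Writing $h_1=h$ and $h_0=1-h$, the likelihood of an outcome $Y=(y_1,\ldots,y_m)^\T\in\{0,1\}^m$ is
\begin{equation}\label{eq:lik}
P(Y)=E\Big\{\prod_{l\in\cS}h_{y_l}(\eta_l+u)\Big\}\,.
\end{equation}
Let $\cS_0=\{l:y_l=0\}$, $\cS_1=\{l:y_l=1\}$ and $\Delta_{lj}=\eta_l-\eta_j$. The standard normal density and distribution function are $\phi$ and $\Phi$. Integrals are over the real line, and $\max\emptyset=-\infty$, $\min\emptyset=\infty$.

\subsection{Information matrix}

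With $\sigma^2$ known and $F=[f(x_1),\ldots,f(x_m)]^\T$, the information matrix for $\beta$ from the block is
\begin{equation}\label{eq:info}
M_\beta=F^\T\Big(\sum_{Y\in\{0,1\}^m}\cQ_Y\Big)F\,,\qquad
\cQ_Y=\frac{1}{P(Y)}\left\{\frac{\partial P(Y)}{\partial\eta}\right\}\left\{\frac{\partial P(Y)}{\partial\eta}\right\}^\T .
\end{equation}
We call $\cQ_Y$ the contribution of $Y$. Upper bounds on its order pass to $F^\T\cQ_YF$ whenever $F$ is bounded, as it is for continuous regressors on a compact design region.

\section{Approximations for large block variance}
\subsection{Asymptotic outcome-enumeration}

The assumptions and definitions below are those of \citet{waite-woods}. Limits are taken as $\sigma\to\infty$ with $m$ and $Y$ fixed, and the treatments may depend on $\sigma$. The constant $c=16\sqrt3/(15\pi)$ comes from the attenuation formula of \citet{zeger}.

\begin{assumption}
The vector $\beta_{\mathrm{att}}=\beta(1+c^2\sigma^2)^{-1/2}$ does not depend on $\sigma$.
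\end{assumption}
\begin{assumption}
Each $\eta_j^\ast=f^\T(x_j)\beta_{\mathrm{att}}$ is either constant in $\sigma$, or within $o(\sigma^{-1})$ of some $\eta_l^\ast$ that is constant in $\sigma$.
\end{assumption}

Thus there are constants $a_l$ with $\eta_l=a_l(1+c^2\sigma^2)^{1/2}+o(1)$, and $\eta_l/\sigma\to ca_l$. For each $j$, the units fall into three sets,
\[
\cN(j)=\{l:a_l<a_j\}\,,\qquad \cZ(j)=\{l:a_l=a_j\}\,,\qquad \cP(j)=\{l:a_l>a_j\}\,,
\]
on which $\Delta_{lj}$ tends to $-\infty$, $0$ and $\infty$ respectively.

\begin{definition}
We call $Y$ \emph{increasing} if, for some $j'$, its entries are zero wherever $\Delta_{lj'}<0$ and one wherever $\Delta_{lj'}>0$.
\end{definition}
\begin{definition}\label{def:quasi}
We call $Y$ \emph{quasi-increasing} if, for some $j'$, both $\cN(j')\subseteq\cS_0$ and $\cP(j')\subseteq\cS_1$.
\end{definition}

Outside $\cZ(j)$, the differences $|\Delta_{lj}|$ grow linearly in $\sigma$, so the last assumption only gives names to rates.

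\begin{assumption}
The constants $A_j,B_j>0$ are such that, for large $\sigma$, we have $|\Delta_{lj}|>\sigma A_j$ on $\{\cS_0\cap\cN(j)\}\cup\{\cS_1\cap\cP(j)\}$ and $|\Delta_{lj}|>\sigma B_j$ on $\{\cS_1\cap\cN(j)\}\cup\{\cS_0\cap\cP(j)\}$.
\end{assumption}

Assumptions 1--3 are in force in each of the following theorems.

\begin{theorem}[Likelihood]\label{thm:lik}
Let $Y$ be quasi-increasing, with $j'$ as in Definition~\ref{def:quasi}, and put $r=|\cS_1\cap\cZ(j')|$ and $s=|\cS_0\cap\cZ(j')|$.

(i) If $r=0$ or $s=0$, then $Y$ is increasing for large $\sigma$, and
\begin{equation}\label{eq:lik1}
P(Y)=\max\Big\{0,\ \Phi\Big(-\max_{l\in\cS_0}\eta_l/\sigma\Big)-\Phi\Big(-\min_{l\in\cS_1}\eta_l/\sigma\Big)\Big\}+O(\sigma^{-1})\,.
\end{equation}

(ii) If $r,s\geq1$, then
\begin{equation}\label{eq:lik2}
P(Y)=\frac{\phi(\eta_{j'}/\sigma)}{\sigma}\int h(t)^r\{1-h(t)\}^s\,dt+O\Big(\sigma^{-1}\sum_{l\in\cZ(j')}|\Delta_{lj'}|+\sigma^{-2}\Big)\,.
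\end{equation}
For $|\cZ(j')|=2$, the integral equals one.
\end{theorem}

\begin{theorem}[Derivatives]\label{thm:deriv}
(i) Let $j$ satisfy $\cN(j)\subseteq\cS_0$ and $\cP(j)\subseteq\cS_1$. Put $\cZ_y=\cS_y\cap\cZ(j)\setminus\{j\}$ for $y=0,1$, and $I=|\cZ_1|$, $J=|\cZ_0|$. Then
\begin{align}
(2y_j-1)\frac{\partial P(Y)}{\partial\eta_j}
&=\frac1\sigma\phi\Big(\frac{-\eta_j}{\sigma}\Big)\Big\{C^{(1)}_{I,J}+\sum_{l\in\cZ_1}\Delta_{lj}C^{(3)}_{I-1,J}-\sum_{l\in\cZ_0}\Delta_{lj}C^{(3)}_{I,J-1}\Big\}\notag\\
&\qquad+\frac1{\sigma^2}\phi'\Big(\frac{-\eta_j}{\sigma}\Big)C^{(2)}_{I,J}+O\Big(\sigma^{-1}\sum_{l\in\cZ(j)}\Delta_{lj}^2+\sigma^{-3}\Big)\,,\label{eq:deriv}
\end{align}
where, with each function evaluated at $t$,
\[
C^{(1)}_{I,J}=\int h'h^I(1-h)^J\,dt\,,\quad
C^{(2)}_{I,J}=\int t\,h'h^I(1-h)^J\,dt\,,\quad
C^{(3)}_{I,J}=\int (h')^2h^I(1-h)^J\,dt\,.
\]

(ii) For any other $j$, $|\partial P(Y)/\partial\eta_j|\leq e^{-\sigma B_j}$ for large $\sigma$. In particular, this bound holds for every $j$ when $Y$ is not quasi-increasing.
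\end{theorem}

\begin{theorem}[Contributions to the information]\label{thm:info}
If $Y$ is quasi-increasing, the largest absolute entry of $\cQ_Y$ has exact order $\sigma^{-2}$ in case (i) of Theorem~\ref{thm:lik}, and $\sigma^{-1}$ in case (ii). If $Y$ is not quasi-increasing, that entry is at most $e^{-\sigma\min_jB_j}$ for large $\sigma$.
\end{theorem}

These statements contain Theorems 1--3 of \citet{waite-woods}. Their version of \eqref{eq:deriv} allows an additional remainder, $O(\sigma^{-1}e^{-\sigma A_j/[(1+\epsilon)m]})$, for arbitrary $\epsilon>0$. Where Theorems \ref{thm:deriv}(ii) and \ref{thm:info} have a bound $e^{-\sigma B}$, they have $O(\sigma^{-1}e^{-\sigma B/(1+\epsilon)})$; this follows from ours because $\sigma e^{-\sigma B\epsilon/(1+\epsilon)}\to0$. The proofs are in the Appendix.

\subsection{Replication of a unit}\label{sec:rep}

Given $Y$ and $j$, add to the block a unit $m+1$ with treatment $x_j$, and give it the response $1-y_j$. Denote the resulting outcome by $Y^j$. Its likelihood $P(Y^j)$ is given by \eqref{eq:lik} with $m+1$ factors and the same block effect. Lemma~\ref{lem:basic} in the Appendix shows that
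\[
(2y_j-1)\,\partial P(Y)/\partial\eta_j=P(Y^j)\,.
\]
The enlarged block still satisfies Assumptions 1 and 2. The sets $\cN(j)$ and $\cP(j)$, and hence the constants $A_j$ and $B_j$, are unchanged. The set $\cZ(j)$ gains one unit, and now always contains both a zero and a one. This is the situation of Theorem~\ref{thm:lik}(ii), which is why one expansion yields both \eqref{eq:lik2} and \eqref{eq:deriv}.

\section{Example: a block of two units}

Let $m=2$ and $\eta_1=\eta_2=\sigma z$, with $z$ convergent. For $Y=(1,0)^\T$, \eqref{eq:lik2} gives $P(Y)\sim\phi(z)/\sigma$. The replicated outcomes are $(1,0,0)^\T$ and $(1,0,1)^\T$, and by the same formula each has probability asymptotic to $\phi(z)/(2\sigma)$. For $Y=(1,1)^\T$, \eqref{eq:lik1} gives $P(Y)\sim\Phi(z)$, and both replicated outcomes are $(1,1,0)^\T$. Therefore
\[
\cQ_{(1,0)}\sim\frac{\phi(z)}{4\sigma}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
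\cQ_{(1,1)}\sim\frac{\phi(z)^2}{4\sigma^2\Phi(z)}\begin{pmatrix}1&1\\1&1\end{pmatrix},
\]
exhibiting the two orders in Theorem~\ref{thm:info}. If $x_1=x_2$, the first matrix is annihilated by $F$. For this reason, exact orders are stated for $\cQ_Y$ and only upper bounds for $F^\T\cQ_YF$.

\section{Discussion}

Normality of the block effect plays little part in the proofs. The remainders are controlled using only the boundedness of $\phi$ and its first two derivatives, and the exact orders also use its positivity. The logistic link matters more, since replication depends on the equation $h'=h(1-h)$. The extension to other links, raised by \citet{waite-woods}, would need a substitute for that step.

\appendix
\section*{Appendix: Proofs}

We use the following properties of the logistic function, in which $y\in\{0,1\}$:
\begin{equation}\label{eq:h}
h_1(t)\leq e^{t}\,,\qquad h_0(t)\leq e^{-t}\,,\qquad h_y'=(2y-1)h_0h_1=(y-h)h_y\,.
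\end{equation}
Since $h_y''=(1-2h)h_y'$, both $|h_y'|$ and $|h_y''|$ are at most $h_y$.

\begin{lemma}\label{lem:basic}
For any block, any outcome $Y$ and any $\sigma>0$:

(i) $(2y_j-1)\,\partial P(Y)/\partial\eta_j=P(Y^j)\leq P(Y)$;

(ii) if $y_k=1$ and $y_l=0$, then $P(Y)\leq e^{\eta_k-\eta_l}$.
\end{lemma}

\begin{proof}
Part (i): As $h'$ is bounded, we may differentiate \eqref{eq:lik} under the expectation. By \eqref{eq:h}, this multiplies the product by $(2y_j-1)h_{1-y_j}(\eta_j+u)$. Apart from its sign, this is the factor for the added unit, and it is at most one.

Part (ii): The product in \eqref{eq:lik} is at most $h_1(\eta_k+u)h_0(\eta_l+u)\leq e^{\eta_k+u}e^{-\eta_l-u}=e^{\eta_k-\eta_l}$.
\end{proof}

\begin{lemma}\label{lem:expand}
Suppose that $\cN(j)\subseteq\cS_0$ and $\cP(j)\subseteq\cS_1$, and that $Y$ has $r\geq1$ ones and $s\geq1$ zeros in $\cZ=\cZ(j)$. Put $w=h^r(1-h)^s$ and $b=-\eta_j/\sigma$. Then
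\[
P(Y)=\frac{\phi(b)}{\sigma}\Big\{\int w\,dt+\sum_{l\in\cZ}\Delta_{lj}\int(y_l-h)w\,dt\Big\}+\frac{\phi'(b)}{\sigma^2}\int tw\,dt+O\Big(\sigma^{-1}\sum_{l\in\cZ}\Delta_{lj}^2+\sigma^{-3}\Big)\,.
\]
\end{lemma}

\begin{proof}
Let $P_\cZ$ be the probability that the responses agree with $Y$ on $\cZ$. Then $P_\cZ-P(Y)$ is the sum of $P(Y')$ over the outcomes $Y'\neq Y$ that agree with $Y$ on $\cZ$. Each such $Y'$ has a one in $\cN(j)$ or a zero in $\cP(j)$, and has both responses in $\cZ$. Hence it has a one whose predictor lies below that of a zero by at least $\sigma A_j-o(1)$, and Lemma~\ref{lem:basic}(ii) gives $P(Y')=O(e^{-\sigma A_j})$. It follows that $P(Y)=P_\cZ+O(\sigma^{-3})$.

The substitution $t=\eta_j+u$ gives $P_\cZ=\sigma^{-1}G_b\{(\Delta_{lj})_{l\in\cZ},\sigma^{-1}\}$, where
\[
G_b(\delta,\tau)=\int\phi(b+\tau t)\prod_{l\in\cZ}h_{y_l}(t+\delta_l)\,dt\,.
\]
The product includes a factor $h_1$ and a factor $h_0$, so by \eqref{eq:h} it is at most $e^{1-|t|}$ when all $|\delta_l|\leq1$. Also $|h_y'|,|h_y''|\leq h_y$ and $\phi,|\phi'|,|\phi''|\leq1$. The integrand, and its first and second partial derivatives in $(\delta,\tau)$, are therefore bounded in absolute value by the integrable function $(1+t^2)e^{1-|t|}$. So we may differentiate twice under the integral, and the second derivatives of $G_b$ are bounded uniformly in $b$. Taylor's theorem at the origin, with $h_y'=(y-h)h_y$, gives
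\[
G_b(\delta,\tau)=\phi(b)\Big\{\int w\,dt+\sum_{l\in\cZ}\delta_l\int(y_l-h)w\,dt\Big\}+\tau\phi'(b)\int tw\,dt+O(\|\delta\|^2+\tau^2)\,.
\]
Since $\Delta_{lj}\to0$ on $\cZ$, we may take $\delta_l=\Delta_{lj}$ and $\tau=\sigma^{-1}$ for large $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deriv}]
By Lemma~\ref{lem:basic}(i), it is enough to estimate $P(Y^j)$.

Part (i): As noted in Section~\ref{sec:rep}, Lemma~\ref{lem:expand} applies to $Y^j$. Here $r=I+1$ and $s=J+1$, so $w=h'h^I(1-h)^J$, giving $\int w\,dt=C^{(1)}_{I,J}$ and $\int tw\,dt=C^{(2)}_{I,J}$. Unit $j$ and its replicate have $\Delta_{lj}=0$. For the other units in $\cZ(j)$, the integral $\int(y_l-h)w\,dt$ equals $C^{(3)}_{I-1,J}$ if $y_l=1$, and $-C^{(3)}_{I,J-1}$ if $y_l=0$. This is \eqref{eq:deriv}.

Part (ii): Some unit $l$ has a one in $\cN(j)$ or a zero in $\cP(j)$. In $Y^j$, either unit $j$ or its replicate has the response opposite to $y_l$. Applying Lemma~\ref{lem:basic}(ii) to this pair gives $P(Y^j)\leq e^{-|\Delta_{lj}|}\leq e^{-\sigma B_j}$ for large $\sigma$.
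\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
Part (i): The responses in $\cZ(j')$ are all equal, so
\begin{equation}\label{eq:gap}
\max_{l\in\cS_0}a_l<\min_{l\in\cS_1}a_l\,.
\end{equation}
For large $\sigma$, every zero thus has a smaller predictor than every one, and $Y$ is increasing.

Let $\tilde Y$ have entries $\tilde y_l=\mathbb{I}(\eta_l+u>0)$. The leading term of \eqref{eq:lik1} is exactly $\Pr(\tilde Y=Y)$. Given $u$, the $l$th response differs from $\tilde y_l$ with probability at most $e^{-|\eta_l+u|}$, by \eqref{eq:h}. The density of $u$ is below $1/(2\sigma)$, so the unconditional probability is at most $1/\sigma$. Summing over $l$ gives $|P(Y)-\Pr(\tilde Y=Y)|\leq m/\sigma$.

Part (ii): Take $j=j'$ in Lemma~\ref{lem:expand} and keep only the first term. If $|\cZ(j')|=2$, then $w=h'$, which integrates to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
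The largest absolute entry of $\cQ_Y$ is $D^2/P(Y)$, where $D=\max_j|\partial P(Y)/\partial\eta_j|$. If $Y$ is not quasi-increasing, Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:deriv}(ii) give $D^2/P(Y)\leq D\leq e^{-\sigma\min_jB_j}$.

Now let $Y$ be quasi-increasing, and recall that each $\eta_l/\sigma$ converges to $ca_l$. By Theorem~\ref{thm:deriv}, every derivative is $O(\sigma^{-1})$ and the one with $j=j'$ has exactly this order, so $D$ has exact order $\sigma^{-1}$. In case (i), $P(Y)$ has a positive limit, by \eqref{eq:lik1} and \eqref{eq:gap}. In case (ii), $\sigma P(Y)$ has a positive limit, by \eqref{eq:lik2}. Hence $D^2/P(Y)$ has exact order $\sigma^{-2}$ and $\sigma^{-1}$ respectively.
\end{proof}

\end{document}
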